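# Gaussian Fingerprints and the Learning Power of Rounded Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with batch size $b$ and gradient precision $\rho$ is known to simulate PAC learning when $b<1/(8\rho)$. It falls to the power of statistical queries when $b\gg\rho^{-2}\log n$ and the rounding errors are chosen by an adversary who reads all the weights. We show that no rounding procedure computed from the gradients of the batch can enforce this barrier, even if it knows the examples, the distribution and the target. For every polynomial-time PAC learnable class and all sufficiently large batches, one randomly initialized ReLU network reaches error $O(\rho)$ against all such procedures. The order $\rho$ is optimal. For parities with $\rho^2b\ge1$, we show that $\Theta(n\rho^2b^2)$ nonzero gradient coordinates per step are necessary and sufficient.

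## 1. Introduction

Neural networks are commonly trained with large batches and with gradients stored in a few bits. The standard theoretical account of this regime says that training can do no more than a statistical query (SQ) algorithm (Kearns, 1998), and therefore cannot learn parities.

Abbe and Sandon (2020) showed that stochastic gradient descent with batch size one can simulate any efficient learner. Abbe et al. (2021) extended this to $b<1/(8\rho)$. They also proved a collapse to SQ learning for $b=\omega(\rho^{-2}\log n)$, where $n$ is the input dimension, gave analogous results for full-batch descent, and left the range in between open. The collapse has since been used to derive other limits of gradient methods (Karchmer and Malach, 2025).

The collapse is proved by replacing the batch gradient with a rounded population gradient. To do this, the source of the rounding errors must differentiate the network at inputs that are not in the batch. The gap between SQ arguments and actual gradient noise is a recognized concern (Barzilai and Shamir, 2026). We ask whether *any* procedure that works from the gradients of the batch can impose the barrier. We call such procedures blind, and show that for noise-free PAC learning the answer is no.

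Dithering would suffice against one known quantizer. A general blind rule is harder to handle, because it may inspect the individual gradients and discard almost all of them. We instead give each example a random fingerprint, so that every accurate estimate of the mean identifies at least one example.

Fingerprinting codes are due to Boneh and Shaw (1998) and Tardos (2008). Dwork et al. (2015) traced individuals from approximate means, and Barg et al. (2003) used error-correcting codes to make tracing efficient. Blind rules are the analogue of the natural oracles in the lower bounds of Hardt and Ullman (2014) and Steinke and Ullman (2015). In those lower bounds the attacker chooses the population. Here the distribution is arbitrary, the domain is exponentially large, and the traced examples, which the rule selects, must suffice for learning.

Our results are as follows.

- One rounded gradient with $O(b^2(n+\log b))$ active coordinates reveals a misclassified example, which can be decoded in polynomial time (Theorem 3).
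- Every polynomial-time PAC learnable class is learned to error $O(\rho)$ under every blind rule, with fresh batches or with a full batch (Theorem 4). There is no upper limit on the batch size.
- For parities, the required number of active gradient coordinates is $\Theta(n\rho^2b^2)$ (Theorems 8 and 9).

As in the earlier simulation results, the networks are built for the purpose. We make no claim about standard architectures.

## 2. Model

Let $X=\{0,1\}^n$. We write $|\cdot|$ for the Euclidean norm, $u_+=\max\{u,0\}$, and $\Phi$ for the standard normal distribution function. The letters $C$ and $c_0$ denote positive absolute constants. Except in Section 4.2, examples have the form $(x,h^*(x))$, where $x\sim D$ and $h^*:X\to\{0,1\}$.

The training procedure is that of Abbe et al. (2021). A model $f_w:X\to\mathbb R$ has $P$ randomly initialized weights and loss $\frac12(f_w(x)-y)^2$. The number $1/\rho$ is a power of two. At step $t$, the loss gradients of $b$ examples are clipped entrywise to $[-1,1]$ and averaged to give $\bar\nabla_t$. Then
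$$
w\leftarrow w-g_t,\qquad g_t\in\rho\mathbb Z^P,\qquad \|g_t-\bar\nabla_t\|_\infty\le 3\rho/4. \tag{1}
$$
Mini-batch descent draws a fresh batch at every step. Full-batch descent reuses one batch.

**Definition 1.** A *blind rule* chooses $g_t$, subject to (1), as an arbitrary function of private random bits and of all examples and individual gradients from steps $1,\dots,t$. It may depend on $D$, $h^*$, the architecture and the law of the initialization, and its running time is unrestricted.

A blind rule thus learns about the realized initialization only through the gradients. Round-to-nearest, dithered rounding and inexact accumulation in any order are all blind whenever they satisfy (1).

The *active width* of a model is the largest number, over reachable weights, of coordinates in which the loss gradient is nonzero for some example.

We describe our networks through the algorithms they execute. A *protocol* is a randomized algorithm that works in at most $T$ rounds. From its random bits and the replies received so far, it specifies a hypothesis $h:X\to\{0,1\}$ and, unless it has halted, a code $c:X\to\{\pm1\}^\ell$. For a batch $(x_i,y_i)_{i\le b}$, put
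$$
v=\frac1b\sum_{i:\,h(x_i)\ne y_i}c(x_i).
$$

**Lemma 2.** Suppose a protocol runs in time $R$, including the evaluation of $h$ and $c$. There is a ReLU network with a linear output, size $\mathrm{poly}(n,R,T,\ell,1/\rho)$ and active width $O(\ell+\rho^{-2})$, all of whose weights are trained, such that the following hold under any updates (1).

1. The network computes the current hypothesis $h$.
2. During a round, the gradient at $(x,y)$ is zero if $h(x)=y$. Otherwise it is determined by the round number, $h(x)$ and $c(x)$.
3. A step either changes no weight, or ends the round with a reply $g$ satisfying $\|g-v\|_\infty\le3\rho/4$. The round does end if $\|v\|_\infty>3\rho/4$. After the protocol halts, no weight changes.

*Proof.* We store the replies in weights, as do Abbe and Sandon (2020). Put $\eta=\rho/8$. For each round $j$, create a block of $2\ell$ memory units $a_{jk}=(w_{jk})_+$. Here $w_{jk}$ is the weight of an edge from the constant input, initialized to $\eta$.

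Each memory unit feeds two gates $(a_{jk}-3o^{\pm}_{jk})_+$, which enter the output with weights $\pm1$. Add $\eta^{-2}$ prediction gates $(\eta-3o)_+$, each entering the output with weight $\eta$. The variables $o^\pm_{jk},o\in\{0,1\}$ are control bits. A gate is *open* when its control bit is $0$.

The control bits are the outputs of a Boolean circuit made of NOR units $(1-2u-2u')_+$. The circuit reads $x$, the random bits and the memory units. A random bit is a unit whose only incoming weight, from the constant input, is a random sign. A memory unit takes values in $\{0,\eta,\eta+\rho,\dots,\eta+1\}$, and is read by threshold indicators, each a difference of two ReLU units.

The circuit takes the first unchanged block as the current round and simulates the protocol on the earlier replies. It sets $o=1-h(x)$. For each $k$ in the current block, it opens the gate whose sign is the $k$th entry of
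$$
(2h(x)-1)\,\bigl(c(x),-c(x)\bigr).
$$
It closes all other memory gates, and closes all of them after halting. The displayed signs sum to zero, so the output is exactly $h(x)$.

A control bit equal to $0$ has a strictly negative preactivation, and so does every closed gate. Near the current weights, the output therefore depends only on the paths from the constant input through open gates that avoid the circuit. In particular, it is differentiable there. Since $(h-y)(2h-1)=\mathbf 1[h\ne y]$, the loss gradient on the current block is
$$
\mathbf 1[h(x)\ne y]\,\bigl(c(x),-c(x)\bigr).
$$
The other edges on these paths have gradients of modulus at most $\eta<\rho/4$, which (1) must round to zero. All remaining gradients vanish. This proves the second claim and the bound on the active width, and shows that only the current block can move.

Let $(g',g'')$ be the update of that block. It rounds $(v,-v)$. The memory units reveal whether the update is nonzero, and they determine
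$$
g=(-g'')_+-(-g')_+ .
$$
A rounding (1) never has the opposite sign to its argument. Hence each $g_k$ equals $-g''_k$ or $g'_k$, and is within $3\rho/4$ of $v_k$. The circuit uses $g$ as the reply. ∎

## 3. Main Result

We first construct a code whose approximate mean reveals one of the inputs. The parameter $\sigma$ is the strength of a component shared by all codewords.

**Theorem 3.** Let $\sigma\in(0,1]$, $\delta\in(0,1/2)$ and
$$
\ell\ge C\,b\,(1+\sigma^2b)\bigl(n+\ln(b/\delta)\bigr).
$$
There is a random key that defines a code $c:X\to\{\pm1\}^\ell$ and a decoder, all computable in time $\mathrm{poly}(n,b,\ell,1/\delta)$, with the following property.

Fix $x_1,\dots,x_m\in X$, not necessarily distinct, with $m\le b$ and $\sigma m/b\ge2\rho$. Let $g$ be any function of $c(x_1),\dots,c(x_m)$ and of independent randomness such that
$$
\Bigl\|g-\frac1b\sum_{i=1}^m c(x_i)\Bigr\|_\infty\le3\rho/4 .
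$$
Then, with probability at least $1-\delta$, the decoder maps $g$ to one of $x_1,\dots,x_m$.

*Proof.* Let $N$ be the least power of two with $N\ge2b^2/\delta$. Choose $L=\Theta(n+\ln(b/\delta))$ with $L\ge2\ln(8N/\delta)$, and a map $\mathrm{Enc}:X\to\{\pm1\}^L$ with the following property. For an absolute constant $\gamma>0$, the input $x$ is recoverable in polynomial time from any word within Hamming distance $\gamma L$ of $\mathrm{Enc}(x)$ or of $-\mathrm{Enc}(x)$. To obtain such a map, pad $x$, encode it by a code of Justesen (1972), and append an equally long run of $+1$'s that identifies the global sign. Put $\psi(x)=\mathrm{Enc}(x)/\sqrt L$.

The key consists of a uniformly random $\mathbb F_2$-linear map $\tau$ from $X$ to a set of $N$ tags, a vector $\xi_0\in\mathbb R^\ell$, and matrices $G_1,\dots,G_N\in\mathbb R^{\ell\times L}$. All real entries are independent standard Gaussians; we discretize them at the end. Define
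$$
c(x)=\operatorname{sign}\bigl(\sigma\xi_0+G_{\tau(x)}\psi(x)\bigr).
$$
Write $\hat g=g/|g|$, with $\hat g=0$ if $g=0$. The decoder computes $Y_j=G_j^\top\hat g$ for every tag $j$, selects the longest of these vectors, and decodes its sign pattern.

Relabel the inputs so that $x_1,\dots,x_k$ are the distinct ones, with relative frequencies $p_1,\dots,p_k$. Their tags are distinct except with probability $\binom b2/N\le\delta/4$. Fix such a $\tau$. Then $\xi_0$ and the vectors $\xi_i=G_{\tau(x_i)}\psi(x_i)$ are independent standard Gaussian vectors. Put
$$
V_i=\sigma\xi_0+\xi_i,\qquad
\bar V=\sum_{i=1}^k p_iV_i,\qquad
M=\sum_{i=1}^k p_i\operatorname{sign}V_i,\qquad
s^2=\sigma^2+\sum_{i=1}^kp_i^2 .
$$
With $q=m/b$, we have $g=qM+e$, where $\|e\|_\infty\le3\rho/4\le\frac38qs$.

*Step 1: the reply is correlated with $\bar V$.* The $\ell$ coordinates of the pair $(M,\bar V)$ are independent and identically distributed. Consider one of them. There $\bar V\sim\mathcal N(0,s^2)$ and $\operatorname{Cov}(\bar V,V_i)=\sigma^2+p_i$. Regressing $\bar V$ on $V_i$ gives
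$$
\mathbb E[M\bar V]=\sum_ip_i(\sigma^2+p_i)\sqrt{\frac{2}{\pi(1+\sigma^2)}}\ \ge\ \frac{s^2}{\sqrt\pi}>0.56\,s^2 .
$$
Given $\xi_0$, the signs are independent. Their common mean is the Gaussian average of the sign function, $2\Phi(\sigma\xi_0)-1$ (see, e.g., Salishev et al., 2026). This mean is odd in $\xi_0$ and has modulus at most $\sigma|\xi_0|$. Hoeffding's lemma therefore gives
$$
\mathbb Ee^{tM}\le e^{t^2\sum_ip_i^2/2}\,\mathbb E\cosh(t\sigma\xi_0)=e^{t^2s^2/2}.
$$
Hence $\mathbb EM^2\le s^2$, and $M\bar V/s^2$, $M^2/s^2$ and $\bar V^2/s^2$ are subexponential with absolute constants.

Return to the full vectors. By Bernstein's inequality (Vershynin, 2018), except with probability $6e^{-c_0\ell}\le\delta/4$,
$$
\langle M,\bar V\rangle\ge0.55\,s^2\ell,\qquad |M|\le1.1\,s\sqrt\ell,\qquad|\bar V|\le1.1\,s\sqrt\ell .
$$
By Cauchy–Schwarz, $\langle g,\bar V\rangle\ge0.1375\,qs^2\ell$. Also $|g|\le1.475\,qs\sqrt\ell$. Thus
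$$
\langle\hat g,\bar V\rangle\ge s\sqrt\ell/11. \tag{2}
$$

*Step 2: the reply is correlated with one fingerprint.* Define
$$
W=\xi_0-\sigma\sum_{i=1}^k\xi_i .
$$
In each coordinate, $\operatorname{Cov}(W,V_i)=\sigma-\sigma=0$. These vectors are jointly Gaussian, so $W$ is independent of $(V_1,\dots,V_k)$, and hence of $g$. Except with probability $e^{-L/2}$,
$$
\langle\hat g,W\rangle\le\sqrt{(1+k\sigma^2)L}. \tag{3}
$$
We have the identity
$$
\bar V=\sigma W+\sum_{i=1}^k(\sigma^2+p_i)\,\xi_i ,
$$
in which the coefficients of the $\xi_i$ are positive and sum to $1+k\sigma^2$. Put $\alpha_i=\langle\hat g,\xi_i\rangle$. Using (2), (3) and $s^2\ge(1+k\sigma^2)/k$, we find
$$
\max_i\alpha_i\ \ge\ \frac1{11}\sqrt{\frac{\ell}{k(1+k\sigma^2)}}-\sqrt L\ \ge\ (K+6)\sqrt L, \tag{4}
$$
where $K=3/\sqrt\gamma$. The last inequality holds when $C$ is large enough.

*Step 3: decoding.* For $j=\tau(x_i)$, write
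$$
G_j=\xi_i\psi(x_i)^\top+G_j\bigl(I-\psi(x_i)\psi(x_i)^\top\bigr).
$$
The second term is independent of $\xi_0,\dots,\xi_k$, and hence of $g$. So $Y_j=\alpha_i\psi(x_i)+Z_j$, where $Z_j$, given $g$, is a centered Gaussian vector with covariance at most $I$. For an unused tag, $Y_j=Z_j$ is itself such a vector. Except with probability $Ne^{-L/2}$, all $|Z_j|\le2\sqrt L$. Together with (3), this costs probability at most $\delta/4$.

We use only the weaker bound $|Z_j|\le3\sqrt L$. By (4), the longest $Y_j$ has length at least $(K+3)\sqrt L$. Its tag therefore belongs to some $x_i$ with $|\alpha_i|\ge K\sqrt L$. Every entry of $\alpha_i\psi(x_i)$ has modulus at least $K$, so adding $Z_j$ changes at most $9L/K^2=\gamma L$ signs. The decoder returns $x_i$.

*Step 4: finite keys.* Store each Gaussian entry to accuracy $\beta=\delta/(Cb\ell L)$. Polynomially many random bits produce such approximations, coupled to exact Gaussians, except with probability $\delta/8$. Each entry of $V_i$ has density at most $1/2$ and is computed with error $O(\beta\sqrt L)$. So, except with a further probability $\delta/8$, all $k\ell$ signs are unchanged, and then so is $g$. Each $Y_j$ changes by at most $\beta\sqrt{\ell L}\le\sqrt L$, which Step 3 allows. ∎

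The rule still influences which example is revealed. The next theorem shows that this does not prevent learning. PAC learnability here is the usual distribution-free, noise-free notion, for concepts of size polynomial in $n$.

**Theorem 4.** Let $\mathcal C$ be PAC learnable in polynomial time. Let $\varepsilon,\delta\in(0,1/2)$, and suppose that
$$
\varepsilon\ge30\rho,\qquad b\ge C_{\mathcal C}\,\varepsilon^{-1}\ln\frac{n}{\varepsilon\delta},
$$
where $C_{\mathcal C}$ depends only on the class. There are a randomly initialized ReLU network and a number of steps $T$, with size and $T$ polynomial in $n,b,1/\rho,1/\delta$, such that the following holds. For every $D$, every $h^*\in\mathcal C$ and every blind rule, after $T$ steps of mini-batch descent the network computes, with probability at least $1-\delta$, a classifier of error at most $\varepsilon$.

The same conclusion holds for full-batch descent whenever $\varepsilon\ge30\rho$ and $b$ exceeds a polynomial in $n,1/\varepsilon,\ln(1/\delta)$ that depends only on $\mathcal C$.

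*Proof.* We use the following consequence of boosting (Schapire, 1990). There is a randomized algorithm Fit that takes at most $T$ examples labelled by a concept of $\mathcal C$ and runs in time $\mathrm{poly}(n,T,1/\delta')$. With probability at least $1-\delta'$, it returns a consistent, efficiently evaluable hypothesis described by $\mathrm{poly}(n,\log T)$ bits. Replace any longer output by the constant $0$. All outputs then lie in a fixed set $H$ with $\ln|H|\le\mathrm{poly}(n,\log T)$.

Put $\lambda=\varepsilon/30\ge\rho$ and $\delta'=\delta/(4T)$. The protocol keeps a list of examples, initially empty. In each round it proceeds as follows.

1. It applies Fit to the list and obtains $h$.
2. It draws a fresh key from Theorem 3, with $\sigma=1$ and failure probability $\delta'$, and uses the code $(1,c(x))$. Let $(g_0,g)$ be the reply.
3. If $g_0\le12\lambda$, it halts with hypothesis $h$. Otherwise it decodes $g$ to an input $x$ and adds $(x,1-h(x))$ to the list.

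Implement this protocol by Lemma 2. Let $e_t$ and $\hat e_t$ be the true error and the batch error of the hypothesis at step $t$. The entry $g_0$ is within $3\rho/4$ of $\hat e_t$. Consider three events.

**(a)** For all $t\le T$, we have $\hat e_t\le2e_t+\lambda$ and $e_t\le2\hat e_t+\lambda$. For a fixed hypothesis, Chernoff bounds show that each inequality fails with probability at most $e^{-b\lambda/8}$. So (a) fails with probability at most $2Te^{-b\lambda/8}$ for fresh batches, and at most $2|H|e^{-b\lambda/8}$ for a full batch.

**(b)** Whenever the first step of a round has $\hat e_t\ge2\rho$, the round ends there and $g$ decodes to a misclassified input of the batch. To bound the failure probability, condition on the history before the round, on $h$ and on the batch. The new key is independent of these. By Lemma 2 and blindness, the reply depends on the key only through the codewords of the misclassified inputs. Theorem 3 applies, so (b) fails with probability at most $\delta/4$.

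**(c)** Fit succeeds whenever its list is correctly labelled. This fails with probability at most $\delta/4$.

Call step $t$ *productive* if all earlier steps were productive, its hypothesis $h_t$ is consistent with the list, and it adds to the list an input $x_t$ of its batch that $h_t$ misclassifies.

Assume (a)–(c), and suppose that some step is not productive. The first such step $t$ begins a round with a consistent hypothesis. There are two cases.

- If $\hat e_t<2\rho$, then $e_t\le5\lambda$. Every step of this round then has batch error at most $11\lambda$. So the round either never ends or ends by halting.
- If $\hat e_t\ge2\rho$, then by (b) the protocol halts, since otherwise the step would be productive. Hence $\hat e_t\le13\lambda$ and $e_t\le27\lambda$.

In both cases the final hypothesis is $h_t$, and its error is at most $\varepsilon$.

It remains to show that the steps are unlikely to be all productive. For a full batch, the inputs $x_t$ are distinct members of the batch, so $T=b+1$ suffices.

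For fresh batches, the rule can choose only among $b$ random inputs. It is therefore a smoothed adversary, against which empirical risk minimization is known to succeed (Block et al., 2024). We prove the version we need. Fix the initialization and the random bits of the rule, and define
$$
\mu_t(x)=\mathbb P(\text{step $t$ is productive and }x_t=x\mid\text{earlier batches}),\qquad Q_t=\sum_{u<t}\mu_u .
$$
Then $\mu_t(x)\le bD(x)$. Moreover, $\mu_t$ is supported on the set $\mathrm{Err}(h_t)$ of inputs misclassified by $h_t$.

For fixed $h\in H$, the process
$$
\mathbf 1[\,h\text{ is correct on }x_u\text{ for all productive }u<t\,]\;\exp\bigl(Q_t(\mathrm{Err}(h))\bigr)
$$
is a nonnegative supermartingale starting at $1$, because $(1-z)e^z\le1$. Put $d=\ln(8|H|/\delta)$. The maximal inequality and a union bound over $H$ show that, except with probability $\delta/8$,
$$
Q_t(\mathrm{Err}(h_t))\le d\quad\text{whenever }\mu_t\ne0. \tag{5}
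$$

Let $\kappa=\sqrt{Tbd}$. For each $x$, the terms $\mu_t(x)$ with $Q_t(x)\le\kappa D(x)$ sum over $t$ to at most $(\kappa+b)D(x)$. Every other term satisfies $\mu_t(x)\le bQ_t(x)/\kappa$. Under (5), these other terms sum over $x$ to at most $bd/\kappa$ at each step. Therefore
$$
\sum_{t\le T}\mu_t(X)\le\kappa+b+\frac{Tbd}{\kappa}=b+2\sqrt{Tbd}.
$$
The expectation of the left side is the expected number of productive steps. So all $T$ steps are productive with probability at most
$$
\frac\delta8+\frac bT+2\sqrt{\frac{bd}{T}} .
$$
This is at most $\delta/4$ once $T\ge600\,bd/\delta^2$. Since $d$ grows only polylogarithmically in $T$, such a $T=\mathrm{poly}(n,b,1/\delta)$ exists.

With these choices of $T$, the assumed lower bounds on $b$ make (a) fail with probability at most $\delta/4$. The four failure probabilities sum to at most $\delta$. ∎

**Corollary 5.** Let $b(n,\rho)$ be any batch size bounded by a polynomial in $n$ and $1/\rho$, and let $\mathcal C$ be PAC learnable in polynomial time. For every $\varepsilon\in(0,1/2)$ there are a precision $\rho$ and a network such that mini-batch descent with batch size $b(n,\rho)$ reaches expected loss at most $\varepsilon$ under every blind rule. The size, the number of steps and $1/\rho$ are polynomial in $n$ and $1/\varepsilon$.

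*Proof.* Take $\delta=\varepsilon$. Choose an inverse-polynomial $\rho\le\varepsilon/30$ for which $1/(8\rho)$ exceeds the lower bound on $b$ in Theorem 4. If $b\ge1/(8\rho)$, apply that theorem. Otherwise apply Theorem 1a of Abbe et al. (2021). It states that for $\rho<\min\{1/(8b),1/12\}$, a polynomial-size network with their piecewise-linear activation and step size matches the expected loss of any polynomial-time learner up to any inverse-polynomial slack, under all valid roundings. ∎

**Remark 6.** The order $\rho$ of the error cannot be improved when $\rho b\gg\ln T$. Take two targets that agree at $x$ and differ at $x'$. Put mass $\rho/8$ on $x'$ and the rest on $x$. Whenever $x'$ makes up at most a $\rho/4$ fraction of the batch, let the rule omit its gradients from the sum and round to the nearest grid point. This satisfies (1). Except with probability $Te^{-\rho b/24}$, it happens at every step. The two targets then produce the same classifier, which has error at least $\rho/8$ for one of them.

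**Remark 7.** Theorem 4 is consistent with the collapse proved by Abbe et al. (2021). Their adversary reads the key, so its reply can depend on the vector $W$ in the proof of Theorem 3. A blind rule must estimate the shared component $\xi_0$ from the batch, and every accurate estimate carries a fingerprint.

## 4. Examples

In this section $D$ is uniform, batches are fresh, and the target is the parity $\langle\theta,x\rangle\bmod2$ for some $\theta\in\{0,1\}^n$. The lower bounds apply to every model that is differentiable at its iterates, and to every step size.

### 4.1 Noise-free parities

The next two theorems determine the required active width up to a constant factor.

**Theorem 8.** Let $\rho\le1/8$ and $\max\{\rho^{-2},8\ln(100n)\}\le b\le2^n$. There is a ReLU network of size $\mathrm{poly}(n,b)$ and active width $O(n\rho^2b^2)$ that, under every blind rule, computes the target exactly after $n$ steps with probability at least $0.98$.

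*Proof.* Use Lemma 2 with the following protocol. Its hypothesis is a parity consistent with the decoded examples, found by Gaussian elimination, or the zero parity if none exists. In each round it uses a fresh code from Theorem 3 with $\sigma=8\rho$ and $\delta=1/(100n)$.

A wrong parity has error $1/2$, so its batch error is at least $1/4$ except with probability $e^{-b/8}$. Theorem 3 then supplies a misclassified input, by the conditioning used for event (b). This input is linearly independent of the earlier ones, because the hypothesis and the target agree on their span. So the hypothesis is correct after at most $n$ steps. From then on all gradients vanish.

The total failure probability is at most $ne^{-b/8}+0.01\le0.02$. The active width is $O(nb(1+\rho^2b)+\rho^{-2})=O(n\rho^2b^2)$. ∎

For example, $\rho=1/8$ and $b=n$ lie in the range where the adversary of Abbe et al. (2021) rules out learning parities with polynomial resources.

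The constant prediction $1/2$ has loss $1/8$. For any fixed $f:X\to[0,1]$, Parseval's identity applied to $1-2f$ gives
$$
\mathbb E_\theta\,\mathrm{loss}(f)\ge\tfrac18-\tfrac14\,2^{-n/2}. \tag{6}
$$
This also holds under independent label flips. Clipping predictions to $[0,1]$ never increases the loss, so we assume it in the lower bounds.

**Theorem 9.** Let $\rho b\ge4$. There is a blind rule, depending only on the averaged gradient, with the following property. For every model of active width at most $c_0n\rho^2b^2$, the expected loss after $T$ steps, averaged over $\theta$, is at least $\frac18-Tb\,2^{-n/4}$.

*Proof.* We combine the orthogonality argument of Blum et al. (1994) with a replacement of one example at a time, as in Cheu and Ullman (2021), and with bounded noise, as in Dagan and Kur (2022).

Put $r=\rho/4$ and $\Delta=1/b\le r$. The rule adds to each coordinate an independent noise variable with density proportional to $(r-|u|)_+^2$, and rounds to the nearest grid point. This satisfies (1).

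For $|a|\le\Delta$, let
$$
A(u)=(r-|u-a|)_+,\qquad B(u)=(r+\Delta-|u|)_+ .
$$
Then $0\le B-A\le2\Delta$. The integrals of $A^2$ and $B^2$ are $I_A=2r^3/3$ and $I_B=2(r+\Delta)^3/3$. Let $\nu$ have density $B^2/I_B$. Relative to $\nu$, the noise shifted by $a$ has likelihood ratio $(I_B/I_A)A^2/B^2$. Since $0\le1-A^2/B^2\le4\Delta/B$, the variance of this ratio under $\nu$ is at most
$$
\frac{I_B^2}{I_A^2}\int_{B>0}\frac{16\Delta^2}{I_B}\,du
=\frac{48\Delta^2(r+\Delta)^4}{r^6}\le\frac{C}{(\rho b)^2}. \tag{7}
$$

Fix the weights. Let $\Gamma(z)\in[-1,1]^\ell$ be the clipped gradient of $z=(x,y)$ on the $\ell$ active coordinates. The other coordinates are rounded to zero. Let $\zeta$ be the noise vector, and let $\Lambda_z$ be the density of $\Gamma(z)/b+\zeta$ relative to $\nu^{\otimes\ell}$. By (7) and independence,
$$
\mathbb E_{\nu^{\otimes\ell}}\Lambda_z^2\le\exp\bigl(C\ell/(\rho b)^2\bigr)\le2^{n/2},
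$$
provided $c_0$ is small enough.

Let $U$ be the uniform law on $X\times\{0,1\}$. For target $\theta$, an example has density $1+\chi_\theta$ relative to $U$, where the functions $\chi_\theta(x,y)=(-1)^{y+\langle\theta,x\rangle}$ are orthonormal. Let $d_\theta$ be the total variation distance between the laws of $\Gamma(z)/b+\zeta$ under these two example distributions. The Cauchy–Schwarz and Bessel inequalities give
$$
\mathbb E_\theta\,d_\theta
=\tfrac12\,\mathbb E_\theta\,\mathbb E_{\nu^{\otimes\ell}}\bigl|\mathbb E_{z\sim U}\,\chi_\theta(z)\Lambda_z\bigr|
\le\tfrac12\bigl(2^{-n}\,2^{n/2}\bigr)^{1/2}=\tfrac12\,2^{-n/4}.
$$

Replace the $b$ examples by uniform ones, one at a time. In each replacement, the other examples contribute only an independent additive term. The law of the update therefore changes by at most $b\,d_\theta$ in total.

Now couple the real run, step by step, with a run on uniform examples. The law of the latter does not depend on $\theta$. On average over $\theta$, the runs separate with probability at most $\frac12Tb\,2^{-n/4}$. The loss is at most $1/2$, so (6) completes the proof. ∎

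### 4.2 Parities with label noise

For fresh batches, Theorem 4 needs its assumption of noise-free labels. Suppose each label is flipped independently with probability $1/4$. The optimal loss is then $3/32$, and $O(n)$ examples determine the target with high probability.

**Theorem 10.** For each $\theta$ there is a blind rule such that, for every model with $P$ weights, the expected loss after $T$ steps, averaged over $\theta$, is at least
$$
\tfrac18-2^{-n/2}-CTP\bigl(\rho^{-2}2^{-n}+e^{-c_0\rho^2b}\bigr).
$$

*Proof.* The rule keeps every flipped example, and keeps each other example with probability $1/3$. The number kept is binomial with parameters $b$ and $1/2$, and the kept examples are independent with law $U$. If their mean gradient is within $\rho/4$ of the batch mean in every coordinate, the rule rounds it to the nearest grid point. Otherwise it rounds the batch mean. An empty mean is taken to be zero.

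Consider the ideal run that always uses the kept examples. Its law does not depend on $\theta$. At fixed weights, the expectations of a gradient coordinate $\Gamma_k$ under the true law and under $U$ differ by $\frac12\mathbb E_U[\chi_\theta\Gamma_k]$. By Bessel's inequality, this exceeds $\rho/8$ in modulus for at most $16/\rho^2$ targets. By Hoeffding's inequality, both empirical means are within $\rho/16$ of their expectations except with probability $Ce^{-c_0\rho^2b}$.

A union bound over the $TP$ coordinates bounds the probability that the real and ideal runs separate. The claim follows from (6). ∎

## 5. Conclusion

Large batches and coarse gradients do not by themselves confine gradient descent to statistical queries. If the rounding is computed from the gradients of the batch, a random initialization suffices to learn every polynomial-time PAC learnable class to the optimal order of error, $O(\rho)$. For parities, the cost is an active width of order $n\rho^2b^2$, and a sufficiently small constant multiple of this width forces exponentially many examples.

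The result relies on purpose-built networks and, for fresh batches, on noise-free labels. It remains open how many random bits the initialization needs, and whether a standard architecture can exploit the same mechanism.
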